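# A Tight 1/3 Guarantee for Scheduler-Free Service Subscription in Vehicular Edge Computing with Poisson Traffic and Unknown Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vehicular Edge Computing (VEC), a task subscribes to a service on a Roadside Unit (RSU) before its jobs are offloaded, and the wireless channel changes in between. Approximation guarantees for the Deadline-constrained task Offloading and resource Allocation Problem (DOAP) bound the utility predicted from one channel snapshot. We bound the utility that is actually measured. In our problem $\mathbf Q$, subscriptions are chosen first. The channels are then drawn from a known, explicitly listed distribution with arbitrary correlations, and each RSU redivides its bandwidth and computing units among its subscribers. For Poisson traffic, we show that the best achievable ratio is exactly $\frac13$. Our algorithm, $\mathtt{SweepSub}$, attains this ratio in time polynomial in the input and the capacities. It needs no scheduler at run time: each vehicle subscribes once, using only its own type. We prove two matching bounds, both using one RSU and several service variants per task. No scheduler-free rule does better, whatever its running time, and no polynomial-time centralized scheduler does better unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For any fixed number $d$ of resources, the threshold is $\frac1{d+1}$. For an arbitrary fixed set of tasks, we place it between $\frac1{d+2}$ and $\frac1{d+1}$.

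## I. Introduction

VEC lets vehicles run time-critical tasks on nearby RSUs. An offloaded job needs both wireless bandwidth and computing units, and an RSU has a limited supply of each. Deciding where to serve each task, and with how much of each resource, is the DOAP.

Gao and Easwaran [1] observed that these decisions are made on two timescales. Deploying a service is slow, so a subscription lasts for a scheduling cycle of several seconds. Channels change within milliseconds, so RSUs adjust, suspend and resume offloading grants as channel reports arrive. Their scheduler, $\mathtt{SARound}$, is a $\frac14$-approximation for the snapshot taken at the start of a cycle. Their experiments accordingly report two quantities, *predicted* and *measured* utility. The guarantee covers only the first.

The two can be arbitrarily far apart. Suppose a task earns $1$ on a reliable RSU. On each of $n$ other RSUs it earns $2$ when the channel is good, which happens independently with probability $n^{-1/2}$. A snapshot almost always shows a good unreliable RSU. A scheduler that takes it measures only $2n^{-1/2}$ once the channel has changed.

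This raises the question of how much measured utility can be guaranteed. A second question comes from the conclusion of [1], which asks for an architecture without a central scheduler. In this paper, we show that under Poisson traffic the two questions have the same answer. The contributions are as follows.

- We formulate $\mathbf Q$, a two-timescale DOAP with $d$ resources that are redivided at run time. The channel distribution is known and may be arbitrarily correlated. A single job may require an entire RSU.
- We give $\mathtt{SweepSub}$, a scheduler-free rule with ratio $\frac1{d+1}$ under Poisson traffic (Theorem 1). The benchmark is an optimal scheduler that sees all vehicles in advance, but not the future channels. For an arbitrary fixed task set the ratio is $\frac1{d+2}$. With $d=2$, this is the $\frac14$ of [1], now for measured utility.
- We prove that $\frac1{d+1}$ is optimal among polynomial-time schedulers unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2), and unconditionally among scheduler-free rules (Theorem 3). Both bounds use service variants whose usefulness depends on the environment.

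For bandwidth and computation under Poisson traffic, removing the scheduler therefore costs exactly a factor of $3$ in the worst case. Keeping it gives an efficient algorithm no better worst-case ratio.

Section II reviews related work, and Section III defines $\mathbf Q$. Section IV presents and analyzes $\mathtt{SweepSub}$. Section V proves the matching bounds, and Section VI concludes.

## II. Related Works

Approximation algorithms for DOAP assume known channels. The ratio $\frac16$ of [2] was raised to $\frac14$ in [1], and [3] obtains $\frac1{10}$ when tasks can be forwarded between servers. Without forwarding, the single-RSU problem can be solved by dynamic programming. The separable assignment algorithm of Fleischer *et al.* [4] then gives $1-1/e-\varepsilon$. Theorem 2 thus separates unknown channels from known ones.

Two-timescale models are also established. Farhadi *et al.* [5] combine slow service placement with fast request scheduling, and obtain a constant ratio under additional conditions. Recent VEC studies [6], [7] optimize resource use or delay over several timescales. We know of no earlier tight threshold for measured utility.

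Our analysis is related to correlation gaps [8] and contention resolution [9]. For one knapsack, the optimal online guarantee is $1/(3+e^{-2})$ relative to the usual capacity relaxation [10]. That relaxation is too weak for our purpose, even offline. Unit-value jobs of size just above $\frac12$ can have total rate nearly $2$, and then only about a $(1-e^{-2})/2<\frac12$ fraction can be served.

We instead record the position of each job within a resource, as in arc-flow models of bin packing [11]. We measure a job by its largest normalized demand, as in vector packing [12]. The charging step in Lemma 2 is the fractional local-ratio argument [13], and its backward recursion resembles the pricing of reusable resources [14]. Section V borrows Feige's use of multi-prover agreement [15] and a basic obstruction from correlated sampling [16].

## III. System Model and Problem Formulation

Fix $d\ge1$. RSU $m_k$ has $d$ resources with positive integer capacities $C_k^1,\dots,C_k^d$. In [1], $d=2$, and the resources are resource blocks (RBs) and computing units (CUs). Capacities are small in practice, and we take them to be given in unary. Table I lists the notation.

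*Table I. Notation*

| symb. | definition |
|---|---|
| $\lambda_\tau$ | mean number of vehicles of type $\tau$ |
| $\mathcal L_\tau$ | subscriptions available to type $\tau$ |
| $p_\omega$ | probability of environment state $\omega$ |
| $\pi_{\ell\omega}(\mu)$ | probability of report $\mu$ under subscription $\ell$ in state $\omega$ |
| $\mathcal G(\ell,\mu)$ | grants available under subscription $\ell$ and report $\mu$ |
| $r_g,\ u_g$ | demand vector and utility of grant $g$ |

*Traffic.* We identify a vehicle with its task. Its *type* records what it knows when it subscribes, such as its application, route and latest channel estimate. Under **Poisson traffic**, the numbers of vehicles of the different types are independent Poisson variables with means $\lambda_\tau>0$. Under **fixed traffic**, there are exactly $\lambda_\tau\ge1$ vehicles of type $\tau$. An arbitrary task set is fixed traffic with every $\lambda_\tau=1$.

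*Subscriptions.* A vehicle of type $\tau$ takes at most one subscription $\ell\in\mathcal L_\tau$, where the sets $\mathcal L_\tau$ are disjoint. A subscription names an RSU and a service variant. The variant comprises whatever is fixed at initialization, such as the inference model and its CU count.

*Channels.* After the subscriptions are chosen, an environment state $\omega$ is drawn, independently of the traffic. It is common to all vehicles and may correlate their channels arbitrarily. Given $\omega$, each subscriber independently draws a report $\mu$ from $\pi_{\ell\omega}$. The state may include a uniformly random time slot of the cycle. This captures mobility and initialization delay, since a report may read "out of range" or "not ready".

*Offloading control.* A subscription and a report determine a finite menu $\mathcal G(\ell,\mu)$ of grants. A grant $g$ has utility $u_g\ge0$ and a nonzero integer demand vector $r_g$ that fits the RSU. In the setting of [1], the menu lists the RB allocations that meet the deadline at the reported rate. Each RSU issues at most one grant per subscriber, subject to

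$$\sum_{g\text{ issued by }m_k} r_g^j\le C_k^j,\qquad j=1,\dots,d. \tag{1}$$

A subscriber without a grant runs locally, earns $0$, and uses none of the $d$ resources. Corollary 1 treats resources that stay reserved during a suspension.

The *measured utility* of a set of subscriptions is the expected total utility of the issued grants, when each RSU maximizes utility subject to (1). Problem $\mathbf Q$ is to choose subscriptions that maximize it. All types, subscriptions, states, probabilities and menus are listed in the input. We write $\mathrm{OPT}$ for the optimum of a scheduler that sees all vehicles, averaged over the traffic.

A rule is **scheduler-free** if each vehicle's subscription depends only on the input, its own type, and private or shared randomness independent of the traffic.

**Problem Complexity.** With fixed traffic, one state and deterministic reports, $\mathbf Q$ contains problem $\mathbf P$ of [1]. It is therefore NP-hard.

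## IV. Sweep-Based Subscription Algorithm

### A. LP Formulation

The *dominant resource* of a grant $g$ at $m_k$ is the index $j$ that maximizes $r_g^j/C_k^j$, with ties broken by index.

**Definition 1 (Placement).** A placement is a tuple $e=\langle\ell,\mu,g,a\rangle$ with $g\in\mathcal G(\ell,\mu)$ and $a\in\{0,\dots,C_k^j-r_g^j\}$. Here $m_k$ is the RSU of $\ell$, and $j$ is the dominant resource of $g$. The placement has utility $u_e=u_g$ and interval

$$I_e=\big[\,a/C_k^j,\ (a+r_g^j)/C_k^j\,\big)\subseteq[0,1).$$

The length of $I_e$ is the largest normalized demand of $g$. Hence *placements at one RSU with pairwise disjoint intervals satisfy (1) for all $d$ resources*.

Let $\mathcal E_{\ell\mu}$ be the placements with subscription $\ell$ and report $\mu$. Let $\mathcal E_k^j$ be those at $m_k$ with dominant resource $j$. Over nonnegative variables $x_\ell$ and $y_{\omega e}$, define

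$$
\begin{aligned}
(\mathbf{Q_{LP}})\quad \max\ & \sum_\omega p_\omega\sum_e u_e\,y_{\omega e}\\
\text{subject to: } & \sum_{\ell\in\mathcal L_\tau}x_\ell\le\lambda_\tau && \forall\tau && (2\mathrm a)\\
& \sum_{e\in\mathcal E_{\ell\mu}}y_{\omega e}\le x_\ell\,\pi_{\ell\omega}(\mu) && \forall\omega,\ell,\mu && (2\mathrm b)\\
& \sum_{e\in\mathcal E_k^j:\ t\in I_e}y_{\omega e}\le1 && \forall\omega,k,j,\ t\in[0,1) && (2\mathrm c)
\end{aligned}
$$

It suffices to impose (2c) at multiples of $1/C_k^j$. Let $\mathrm{LP}$ denote the optimal value.

**Lemma 1.** $\mathrm{LP}\ge\mathrm{OPT}$.

*Proof.* Run an optimal scheduler with optimal offloading control. At each RSU and for each $j$, lay the issued grants with dominant resource $j$ consecutively from $0$. By (1), this gives them disjoint intervals in $[0,1)$.

Let $x_\ell$ be the expected number of vehicles with subscription $\ell$. Let $y_{\omega e}$ be the expected number of uses of placement $e$, given $\omega$. The objective equals $\mathrm{OPT}$, and (2a) and (2c) hold by taking expectations. Subscriptions are chosen independently of $\omega$ and before the reports are drawn. So, given $\omega$, the expected number of $\ell$-subscribers reporting $\mu$ is $x_\ell\pi_{\ell\omega}(\mu)$. This gives (2b). ∎

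### B. The Algorithm (SweepSub)

> **Algorithm 1:** $\mathtt{SweepSub}$
>
> 1. *In advance:* compute an optimal solution $(x,y)$ of $\mathbf{Q_{LP}}$ and publish $x$.
> 2. *At each vehicle of type $\tau$:* take $\ell\in\mathcal L_\tau$ with probability $x_\ell/\lambda_\tau$. With the remaining probability, stay local.
> 3. *At each RSU:* on receiving the reports, issue grants of maximum utility subject to (1).

The vehicles may arrive one at a time, and no subscription is ever revised. The RSUs need neither $\omega$ nor $y$.

**Time Complexity.** $\mathbf{Q_{LP}}$ has polynomial size. Line 3 is a dynamic program over the remaining capacities. It takes $O(\prod_j(C_k^j+1))$ time per listed grant, which is polynomial for fixed $d$.

We first prove a bound on random intervals, and then apply it to each RSU and state.

**Lemma 2.** Let $I_1,\dots,I_n\subseteq[0,1)$ be nonempty intervals of the form $[a,b)$, with weights $w_i\ge0$. Each interval has an owner. Owners act independently, and each shows at most one of its intervals, with $I_i$ shown with probability $z_i$. Suppose that

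- $\sum_{i:\,t\in I_i}z_i\le d$ for every $t$, and
- the $z_i$ of each owner sum to at most $\kappa\le1$.

Let $H$ be the maximum weight of a set of pairwise disjoint shown intervals. Then

$$\mathbb E H\ \ge\ \frac1{d+1+\kappa}\sum_i z_iw_i .$$

*Proof.* Number the intervals so that their left endpoints are nonincreasing. Let $\Gamma(i)$ consist of the indices $h<i$ such that $I_h$ meets $I_i$ or has the same owner. Define recursively

$$\sigma_i=\max\Big\{0,\ w_i-\sum_{h\in\Gamma(i)}z_h\sigma_h\Big\},\qquad\text{and let}\quad \Psi(S)=\sum_{i\in S}z_i\sigma_i .$$

**Charging.** If $i>h$ and $I_i$ meets $I_h$, then $I_i$ contains the left endpoint of $I_h$. So for each $h$, the indices $i$ with $h\in\Gamma(i)$ have total probability at most $d+\kappa$. Since $w_i\le\sigma_i+\Psi(\Gamma(i))$,

$$\sum_i z_iw_i\le(1+d+\kappa)\,\Psi(\{1,\dots,n\}). \tag{3}$$

**Induction.** Let $H(S)$ be the maximum weight of disjoint shown intervals with indices in $S$, and let $\phi(S)=\mathbb EH(S)$. We show by induction on $|S|$ that $\phi(S)\ge\Psi(S)$. Together with (3), this proves the lemma.

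The claim is trivial for $S=\emptyset$. Otherwise, put

$$i=\max S,\qquad S'=S\setminus\{i\},\qquad S''=S'\setminus\Gamma(i).$$

If $\sigma_i=0$, then $\phi(S)\ge\phi(S')\ge\Psi(S')=\Psi(S)$. Assume now that $\sigma_i>0$, and let $O$ be the indices that have the same owner as $i$.

If $I_i$ is not shown, then $H(S)=H(S')$. If it is shown, then $H(S')=H(S'\setminus O)$ and $H(S)\ge w_i+H(S'')$. Neither $S''$ nor $S'\setminus O$ meets $O$. Hence $H(S'')$ and $H(S'\setminus O)$ are independent of the event that $I_i$ is shown, and

$$\phi(S)-\phi(S')\ \ge\ z_i\big(w_i+\phi(S'')-\phi(S'\setminus O)\big)\ \ge\ z_i\big(w_i+\phi(S'')-\phi(S')\big).$$

Rearranging and applying the induction hypothesis gives

$$
\begin{aligned}
\phi(S)&\ge(1-z_i)\Psi(S')+z_i\big(w_i+\Psi(S'')\big)\\
&=\Psi(S')+z_i\big(w_i-\Psi(S'\cap\Gamma(i))\big)\ \ge\ \Psi(S')+z_i\sigma_i=\Psi(S).\qquad ∎
\end{aligned}
$$

**Theorem 1.** The expected measured utility of $\mathtt{SweepSub}$ is at least $\rho\cdot\mathrm{LP}\ge\rho\cdot\mathrm{OPT}$, where

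(a) $\rho=\frac1{d+1}$ under Poisson traffic;

(b) $\rho=\frac1{d+2}$ under fixed traffic;

(c) $\rho=\frac1{d+1}-\frac1{2\sqrt K}$ under fixed traffic with every $\lambda_\tau\ge K$.

*Proof.* Fix a state $\omega$ and an RSU $m_k$. For the analysis only, let a subscriber of $m_k$ with subscription $\ell$ and report $\mu$ *show* placement $e\in\mathcal E_{\ell\mu}$ with probability $y_{\omega e}/(x_\ell\pi_{\ell\omega}(\mu))$. By (2b), these probabilities sum to at most $1$. Each vehicle thus shows at most one placement, independently of the others. A vehicle of the type associated with $e$ shows it with overall probability $y_{\omega e}/\lambda_\tau$.

Let $H$ be the maximum utility of shown placements with disjoint intervals. Such placements satisfy (1), so line 3 earns at least $H$. Let $W=\sum_e u_ey_{\omega e}$, summed over the placements at $m_k$. Summing (2c) over $j$ shows that, at every point $t$, the placements containing $t$ have total $y$-value at most $d$.

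(a) The numbers of vehicles showing the different placements are independent Poisson variables with means $y_{\omega e}\le1$. Split each into $n$ independent Poisson variables with mean $y_{\omega e}/n$. Treat each part as an owner that shows $I_e$ when the part is nonzero. This has probability $1-\exp(-y_{\omega e}/n)\le y_{\omega e}/n$. Lemma 2 with $\kappa=1/n$ gives

$$\mathbb EH\ge\frac1{d+1+1/n}\sum_e u_e\,n\big(1-\exp(-y_{\omega e}/n)\big).$$

Letting $n\to\infty$ yields $\mathbb EH\ge W/(d+1)$.

(b) Let the vehicles be the owners. Lemma 2 with $\kappa=1$ gives $\mathbb EH\ge W/(d+2)$.

(c) Create a virtual Poisson population with $N_\tau$ vehicles of type $\tau$, where $\mathbb EN_\tau=\lambda_\tau$. Couple the first $\min\{N_\tau,\lambda_\tau\}$ of them with real vehicles. Deleting the other virtual vehicles lowers $H$ by at most the utility that they show. Now

$$\mathbb E(N_\tau-\lambda_\tau)^+=\tfrac12\,\mathbb E|N_\tau-\lambda_\tau|\le\tfrac12\sqrt{\lambda_\tau}\le\frac{\lambda_\tau}{2\sqrt K}.$$

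So the expected loss is at most $W/(2\sqrt K)$. Apply (a) to the virtual population.

In each case, sum over $k$, average over $\omega$, and use Lemma 1. ∎

### C. Reserved Resources

Some resources, such as server memory, may stay occupied while a grant is suspended. Suppose each RSU has an additional budget of $1$, of which subscription $\ell$ holds $h_\ell$ throughout the cycle. The optimal scheduler must also respect these budgets.

**Corollary 1.** Suppose every $h_\ell\le\alpha\le1$, and vehicles contact the RSUs in uniformly random order. Add the budget constraints to $\mathbf{Q_{LP}}$, and let each RSU refuse any request that would exceed its budget. Then Theorem 1 holds with $\rho$ replaced by $\rho-3\sqrt\alpha$.

*Proof.* The new constraints are $\sum_{\ell\text{ at }m_k}h_\ell x_\ell\le1$, and Lemma 1 is unaffected. Generate the order from independent uniform times in $[0,1]$.

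Consider a request at time $t$. In either traffic model, conditioned on this request, the total budget requested earlier at its RSU has mean at most $t$ and variance at most $\alpha$. A refusal requires this total to exceed $1-\alpha$. By Chebyshev's inequality, the refusal probability averaged over $t$ is at most

$$\alpha+\int_0^\infty\min\{1,\alpha/s^2\}\,ds\le3\sqrt\alpha .$$

Given a vehicle's subscription, its refusal is independent of the placement it shows. The refused vehicles therefore show expected utility at most $3\sqrt\alpha\cdot\mathrm{LP}$. Subtract this amount in the proof of Theorem 1. ∎

**Discussion.** If CUs are reserved and only RBs are adjusted at run time, then $d=1$. Under Poisson traffic, Corollary 1 gives $\frac12-3\sqrt\alpha$ when each service takes at most an $\alpha$ fraction of the CUs. RB demands remain unrestricted, which matters because they grow as the channel fades.

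## V. Matching Lower Bounds

Both bounds come from one construction. Its vehicles can earn nearly $d+1$ if they coordinate their service variants, and only about $1$ if they do not. We give the construction first, and then two reasons why coordination can fail.

### A. The Construction

**Definition 2 (Coloring System).** A coloring system with positive integer parameters $(K,D,q)$ consists of the following.

- A bipartite graph $(U,V)$ in which every $v\in V$ has $D$ neighbors.
- For each $u\in U$, a *class* of vehicle types whose means sum to $K$.
- For each type, a set of *labels*. A label in class $u$ assigns a color in $[q]$ to every neighbor of $u$.

A *copy* of the system is an independent population of these types. Suppose some vehicles of a copy have been given labels. Let $D\cdot f(v,\gamma)$ be the number of them whose label assigns color $\gamma$ to $v$. The *agreement* of the copy is

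$$\chi=\frac1{|V|}\sum_{v\in V}\sum_{\gamma\in[q]}f(v,\gamma)^2 .$$

The system is *$\eta$-solvable* if the following holds for any $d$ or fewer copies. After seeing their vehicles, one can choose colors $(\gamma_v)_{v\in V}$ and label vehicles so that

- every chosen label assigns $\gamma_v$ to each vertex $v$ that it colors, and
- the expected number of unlabeled vehicles is at most $\eta$.

**Lemma 3.** Let $0<\eta\le2^{-d-2}$ and $\delta=\eta^3/(2^dd^3)$. From a coloring system with $q\ge\eta^{-3}$, under either traffic model, one can build a one-RSU instance of $\mathbf Q$. Its vehicles form copies of the system, and its subscriptions are the labels. Moreover:

(i) If the system is $\eta$-solvable, then $\mathrm{OPT}\ge d+1-(3d+2)\eta$.

(ii) Any subscription policy with $\mathbb E\chi\le\delta$ in every copy has expected measured utility at most $1+3\eta$.

For constant $d,\eta,K,q$, the construction takes polynomial time.

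*Proof.* Put

$$R=\lceil\eta q\rceil,\quad G=\lceil2^dq/\eta\rceil,\quad Z=\lceil2qRKD/\eta\rceil,\quad A=d^{G+1}.$$

Every resource has capacity $C=(Z+2)A$.

**Vehicles.** There are $R$ *light* copies. A light grant demands $A$ units of every resource and has utility $q/(RKD)$.

There are also $G$ *heavy groups* $\theta=1,\dots,G$, each consisting of $d$ copies $(\theta,1),\dots,(\theta,d)$. A grant in copy $(\theta,j)$ has utility $1$. It demands $C-(d-1)d^\theta$ units of resource $j$ and $d^\theta$ units of every other resource.

These demands have the following consequences.

- Any $Z$ light grants fit together. So do $d$ grants taken one from each copy of a heavy group.
- A heavy grant conflicts with every light grant, since $A>(d-1)d^\theta$.
- Two heavy grants with the same index $j$ conflict, since each demands more than $C/2$ of resource $j$.
- Grants from $(\theta,j)$ and $(\theta',j')$ with $\theta<\theta'$ and $j\ne j'$ conflict on resource $j$, since $d^{\theta'}>(d-1)d^\theta$.

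A feasible set of grants is therefore entirely light, or it comes from distinct copies of one heavy group.

**States.** The state draws an independent uniform pair $(v,\gamma)\in V\times[q]$ for each light copy and for each heavy group. In a light copy, all $D$ classes adjacent to $v$ are *probed*. In each copy of a heavy group, one independent uniform neighbor of $v$ is probed.

Vehicles in probed classes report $(v,\gamma)$, and all others report an outage. A subscriber is *live* if it is probed and its label assigns $\gamma$ to $v$. A live subscriber's menu is the single grant described above. All other menus are empty. There are $(|V|q)^{R+G}D^{dG}$ states, which gives the claimed running time.

Let $f_r$ and $(v_r,\gamma_r)$ belong to light copy $r$. The total utility of the live light subscribers is

$$T=\frac q{RK}\sum_{r=1}^Rf_r(v_r,\gamma_r).$$

**Proof of (i).** Apply solvability separately to each light copy and each heavy group.

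In a light copy, $\mathbb Ef_r(v_r,\gamma_r)\ge(K-\eta)/q$. Hence $\mathbb ET\ge1-\eta$. A light copy has live subscribers only if the drawn color equals the chosen color of the drawn vertex. So $\Pr(T>0)\le R/q\le2\eta$.

The number $N$ of probed light vehicles has mean $RKD$ and satisfies $\mathbb EN^2\le2(RKD)^2$. Since $(N-Z)^+\le N^2/Z$, serving at most $Z$ live light subscribers loses expected utility at most $2qRKD/Z\le\eta$.

In a heavy group, all $d$ probed classes are nonempty and all vehicles are labeled with probability at least $(1-1/e)^d-\eta\ge2^{-d}$. Independently, the drawn color is the chosen one with probability $1/q$. When both events occur, all $d$ copies have a live subscriber. The groups are independent, so some group succeeds except with probability at most $\exp(-G2^{-d}/q)\le\eta$.

Serve light subscribers when $T>0$. Otherwise serve a successful heavy group, if there is one. This earns at least

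$$(1-\eta)-\eta+d(1-3\eta)=d+1-(3d+2)\eta .$$

**Proof of (ii).** Let $F$ be the event that some heavy group has live subscribers in two different copies. By the description of feasible sets, the utility is at most

$$1+(T-1)^++d\cdot\mathbf 1_F .$$

Condition on the vehicles and their labels. For two copies of a heavy group, with functions $f$ and $f'$, the expected number of live pairs is

$$\frac1{q|V|}\sum_{v,\gamma}f(v,\gamma)f'(v,\gamma)\le\frac{\chi+\chi'}{2q}.$$

Taking expectations and using $G\le2^{d+1}q/\eta$, we get

$$d\Pr(F)\le d\cdot G\cdot\frac{d^2}2\cdot\frac\delta q\le\eta. \tag{4}$$

Under the same conditioning, let $T_0$ be the mean of $T$. The summands of $T$ are conditionally independent, and the second moment of $f_r(v_r,\gamma_r)$ is $\chi_r/q$. Therefore

$$\mathbb E(T-T_0)^2\le\Big(\frac q{RK}\Big)^2\cdot R\cdot\frac\delta q\le\frac\delta\eta\le\eta^2. \tag{5}$$

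Let $Y_r$ be the average, over uniform $v$ and a uniform neighbor $u$ of $v$, of the number of vehicles in class $u$ of light copy $r$. Then

$$T_0\le\bar T:=\frac1{RK}\sum_rY_r .$$

The $Y_r$ are independent, with mean $K$ and variance at most $K$. So $\bar T$ has mean $1$ and variance at most $1/R\le\eta^2$. Together with (5), this gives

$$\mathbb E(T-1)^+\le\mathbb E|T-T_0|+\mathbb E|\bar T-1|\le2\eta .$$

Adding (4) proves (ii). ∎

### B. Polynomial-Time Schedulers

We use the following form of the hardness of Label Cover [17], [18]; see [15] for the regularity.

*For every $\beta>0$, there are a finite set $\Sigma$ and an integer $q$ for which the following problem is NP-hard. The input is a bipartite graph $(U,V)$ in which all vertices of $V$ have the same degree, with a map $\psi_{uv}:\Sigma\to[q]$ on each edge. An assignment gives each $u$ a symbol in $\Sigma$ and each $v$ a color in $[q]$. It satisfies edge $uv$ if $\psi_{uv}$ maps the symbol of $u$ to the color of $v$. One must distinguish instances in which some assignment satisfies all edges from those in which none satisfies more than a $\beta$ fraction.*

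We may enlarge $q$ by adding unused colors.

**Theorem 2.** Fix $d\ge1$, an integer $K\ge1$ and $\varepsilon>0$. Consider one-RSU instances of $\mathbf Q$ with every $\lambda_\tau=K$, under either traffic model. It is NP-hard to distinguish

$$\mathrm{OPT}\ge d+1-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}\le1+\varepsilon .$$

Consequently, no randomized polynomial-time scheduler has a constant ratio above $\frac1{d+1}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Choose $\eta\le2^{-d-2}$ with $(3d+2)\eta\le\varepsilon$, and let $\delta$ be as in Lemma 3. Let $N$ be the number of vehicles of one type, which is either $K$ or Poisson with mean $K$. Choose a positive integer $L$ with $\mathbb E[((N-L)^+)^2]\le\delta/4$. Put $\beta=\delta/(4L^2)$.

Take a Label Cover instance with this $\beta$ and with $q\ge\eta^{-3}$. Make each $u\in U$ a class with a single type, whose labels are $\Sigma$. Label $s$ assigns color $\psi_{uv}(s)$ to $v$. Apply Lemma 3 to this system.

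If some assignment satisfies all edges, give every vehicle the symbol of its class. The system is then $\eta$-solvable, and part (i) applies.

Otherwise, consider any labeling of a copy. Write

$$f=f^{(1)}+\dots+f^{(L)}+f^{\mathrm{ex}},$$

where $f^{(i)}$ counts the $i$-th vehicle of each class and $f^{\mathrm{ex}}$ counts the rest. The $i$-th vehicles define a partial assignment on $U$. Give each $v$ the color that maximizes $f^{(i)}(v,\cdot)$. This satisfies at least a $\frac1{|V|}\sum_v\max_\gamma f^{(i)}(v,\gamma)$ fraction of the edges. Since $\sum_\gamma f^{(i)}(v,\gamma)\le1$,

$$\frac1{|V|}\sum_{v,\gamma}f^{(i)}(v,\gamma)^2\le\frac1{|V|}\sum_v\max_\gamma f^{(i)}(v,\gamma)\le\beta .$$

For the remaining vehicles, let $N_u$ be the size of class $u$. By convexity,

$$\sum_\gamma f^{\mathrm{ex}}(v,\gamma)^2\le\frac1D\sum_{u\sim v}\big((N_u-L)^+\big)^2,$$

and the right side has expectation at most $\delta/4$. The triangle inequality in $L^2$ now gives

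$$\sqrt{\mathbb E\chi}\le L\sqrt\beta+\tfrac12\sqrt\delta=\sqrt\delta .$$

This holds for every scheduler, so part (ii) gives $\mathrm{OPT}\le1+\varepsilon$.

For the last claim, take $\varepsilon$ small enough that a scheduler with ratio above $\frac1{d+1}$ earns more than $1+2\varepsilon$ in the first case. Its expected utility can be estimated by sampling the traffic and the state, and running the dynamic program of line 3. Utilities in the construction are polynomially bounded, so polynomially many samples distinguish the two cases. ∎

### C. Scheduler-Free Rules

The next bound needs no complexity assumption. Coordination now fails because no vehicle knows which variants the others support.

**Theorem 3.** For every $d\ge1$ and $\varepsilon>0$, there is a one-RSU instance of $\mathbf Q$ with Poisson traffic on which every scheduler-free rule earns at most $\big(\frac1{d+1}+\varepsilon\big)\mathrm{OPT}$ in expectation.

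*Proof.* Fix a small rational $\eta$, and let $\delta$ be as in Lemma 3. Put $\zeta=\delta/2$, $D=\lceil2/\delta\rceil$ and $K=1$.

Let $V=\{v\}$, with $D$ adjacent classes. Each class has one type for every set $S\subseteq[q]$, with mean $\zeta^{|S|}(1-\zeta)^{q-|S|}$. The labels of this type are the colors in $S$. Thus each vehicle supports each color independently with probability $\zeta$.

Consider at most $d$ copies, with $N$ vehicles in total. If the vehicles all support some common color, label them all with it. Otherwise, label none. The expected number left unlabeled is

$$\mathbb E\big[N(1-\zeta^N)^q\big].$$

The law of $N$ does not depend on $q$, so this tends to $0$ as $q\to\infty$ by dominated convergence. Choose $q\ge\eta^{-3}$ large enough that the system is $\eta$-solvable.

Now take a scheduler-free rule, and condition on its shared randomness. In any copy, $Df(v,\gamma)$ is Poisson. Write its mean as $D\nu_\gamma$. We have $\sum_\gamma\nu_\gamma\le1$. We also have $\nu_\gamma\le\zeta$, because only vehicles that support $\gamma$ can choose it. Hence

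$$\mathbb E\chi=\sum_\gamma\Big(\nu_\gamma^2+\frac{\nu_\gamma}D\Big)\le\zeta+\frac1D\le\delta .$$

By Lemma 3, the ratio of the rule is at most $(1+3\eta)/(d+1-(3d+2)\eta)$. This tends to $\frac1{d+1}$ as $\eta\to0$. ∎

**Discussion.** The construction explains the constant. Each of the $d$ resources supports one unit of heavy utility, and the light jobs contribute one more. With coordination, the light jobs are concentrated in rare states, and compatible heavy jobs are live together in almost all other states. Without it, these $d+1$ units exclude one another.

## VI. Conclusion

This paper studied measured utility when subscriptions precede the channel, its distribution is known, and resources are redivided at run time. Under Poisson traffic, the ratio $\frac1{d+1}$ is achieved by a scheduler-free rule. No such rule improves on it, and neither does any polynomial-time scheduler unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For bandwidth and computation, the threshold is $\frac13$. It is also the limiting threshold for fixed traffic as the number of vehicles of every type grows.

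We did not determine the threshold for an arbitrary fixed task set. With two resources, it lies between $\frac14$ and $\frac13$. The gap is the term $\kappa$ in Lemma 2. Our lower bounds use state-dependent service variants, so better ratios may be possible when each task has a single variant per RSU. Large reserved demands and an experimental evaluation also remain for future work.
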